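# Lattice-free ellipsoids, flat faces, and multi-branch split disjunctions

Claude

*Autonomous unpublished manuscript*

**Abstract** Dash, Dobbs, Günlük, Nowicki and Świrszcz (Math Program 145:483–508, 2014) constructed a lattice-free polytope in $\mathbb{R}^n$ whose interior cannot be covered by fewer than $3\cdot 2^{n-2}$ split sets. In this paper we ask how the number of split sets needed depends on the shape of the lattice-free set, that is, on its affine equivalence class. We prove that $O(n^2)$ split sets cover the interior of every lattice-free ellipsoid, and that this order is best possible. As a consequence, every valid linear inequality for the epigraph of a strictly convex quadratic function with $n$ integer variables, and no further constraints, is an $O(n^2)$-branch split cut. In contrast, every $n$-dimensional polytope with $n\ge3$ has a lattice-free affine image that needs at least $2^{n-3}$ split sets. Every $n$-dimensional convex body with a facet, for example a half-ball, has one that needs at least $2^{\lfloor n/2\rfloor-1}$.

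**Mathematics Subject Classification** 90C11 · 52C07 · 11H06

## 1 Introduction

Lattice-free convex sets have been a source of cutting planes since Balas [3] derived intersection cuts from a ball circumscribed about the unit cube. The simplest of them are the split sets of Cook et al. [5], and unions of $t$ split sets yield the *$t$-branch split cuts* of Li and Richard [17]. In the plane, three split sets cover the interior of any lattice-free convex body [8]. Dash et al. [9] proved that in $\mathbb{R}^n$ a number depending only on $n$ suffices, and they constructed a polytope that needs $3\cdot2^{n-2}$ split sets.

That polytope is built for the purpose from $2^{n-2}$ triangles, each sheared in its own way. A familiar class of lattice-free sets, such as simplices, cross-polytopes or ellipsoids, consists instead of affine images of a single body, and its members are described by $n^2+n$ numbers. One might expect that so few parameters cannot force exponentially many split sets. This raises a question that, to our knowledge, has not been asked: *how does the number of split sets needed to cover a lattice-free set depend on its shape?*

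In this paper we determine this number for ellipsoids up to a constant factor: in the worst case it is $\Theta(n^2)$. Our covers use only $O(n)$ directions, which depend on the quadratic form but not on the center or size of the ellipsoid. It follows that the minimum of a strictly convex quadratic function over $\mathbb{Z}^n\times\mathbb{R}^l$, and in particular the optimal value of a closest vector problem, is certified exactly by one $O(n^2)$-branch split disjunction. This is an existence result and does not give an efficient algorithm.

We know of no earlier polynomial bound for ellipsoids. The recursion in [9] multiplies one flatness bound per dimension. It therefore gives $n^{\Theta(n)}$ even with the linear flatness bounds of Banaszczyk [4] for ellipsoids and of Wang and Xue [22] for general bodies. Modaresi et al. [19] describe the cuts obtained from a single split for quadratic sets. Closer to our method are the use of dual vectors to certify the distance to a lattice up to polynomial factors [4,16], and the bases of Hunkenschröder et al. [13] in which all Voronoi vectors have polynomially bounded coordinates. To reach the order $n^2$ we use a bound on stable lattices due to Regev and Stephens-Davidowitz [20], together with the solution of the slicing problem by Klartag and Lehec [14]. The matching lower bound rests on hyperplane covers of the cube [1,18].

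We also show that having few parameters is not what makes ellipsoids easy. Every $n$-dimensional polytope with $n\ge 3$ has a lattice-free affine image that needs at least $2^{n-3}$ split sets, and for simplices the bound is $2^{n-2}$. Thus the lower bound of [9] holds, within a factor of six, for the shape of *every* polytope. In particular, the number of facets, which Averkov et al. [2] use to measure the complexity of lattice-free sets, gives no polynomial bound on the number of split sets. Moreover, a single facet forces $2^{\lfloor n/2\rfloor-1}$ split sets. Removing an arbitrarily thin slice from a ball therefore changes the answer from quadratic to exponential. These statements do not follow from lower bounds on branch-and-bound trees such as those in [7], because a small cover need not yield a small tree.

## 2 Preliminaries

A *convex body* is a compact convex set with nonempty interior, and all polytopes are assumed to be full-dimensional. We write $B^n$ for the Euclidean unit ball, $e_i$ for the unit vectors, and $w(K,u)=\max_{x\in K}u^Tx-\min_{x\in K}u^Tx$ for the width of $K$ along $u$. Following [9], a set is *strictly lattice-free* if it contains no point of $\mathbb{Z}^n$, and *lattice-free* if its interior contains none.

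### 2.1 Split covers and shapes

For $a\in\mathbb{Z}^n$ and $b\in\mathbb{Z}$, the associated *split set* is
$$S(a,b)=\{x\in\mathbb{R}^n: b<a^Tx<b+1\}.$$
Let $\tau(X)$ be the least number of split sets whose union contains $X$. Let $R\subseteq\mathbb{R}^n\times\mathbb{R}^l$ be a convex set whose first $n$ variables are required to be integral. A linear inequality is a *$t$-branch split cut* for $R$ if there are $t$ split sets such that it holds for all $(x,y)\in R$ with $x$ outside their union. We use this definition in the following form.

**Observation 2.1** *Let $X$ be the projection onto $\mathbb{R}^n$ of the set of points of $R$ that violate a given inequality. The inequality is a $t$-branch split cut if and only if $\tau(X)\le t$.*

**Definition 2.2** A *copy* of an $n$-dimensional compact convex set $K$ is its image under an affine bijection from its affine hull to $\mathbb{R}^n$. We define
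$$\tau^*(K)=\max\{\tau(K') : K'\text{ is a strictly lattice-free copy of }K\}.$$

The maximum is finite by [9, Lemma 3.3]. A strictly lattice-free copy lies in the interior of a slightly larger one. Hence our lower bounds also apply to covers of the interiors of lattice-free copies, which is the setting of [9].

### 2.2 Sections and limits

A *section* of a convex body is its intersection with a hyperplane that meets its interior. The relative interior of a section lies in the interior of the body.

Convergence of convex bodies refers to the Hausdorff metric. If $K_j\to K$, then for large $j$ a given compact subset of $\operatorname{int}(K)$ lies in $\operatorname{int}(K_j)$, and a given open set containing $K$ contains $K_j$. We say that $K_j$ *converges in shape* to a convex body $Q$ if suitable copies of the $K_j$ converge to $Q$. In that case $K_j$ also converges in shape to every copy of $Q$. By John's theorem and Blaschke's selection theorem, every sequence of convex bodies in $\mathbb{R}^n$ has a subsequence that converges in shape.

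**Lemma 2.3**

(i) *If $K_j$ converges in shape to $Q$, then $\tau^*(K_j)\ge\tau^*(Q)$ for all large $j$.*

(ii) *Let $C$ be a section of a convex body $K\subset\mathbb{R}^n$, and let $C'\subset\mathbb{R}^{n-1}$ be a strictly lattice-free copy of $C$. Then $K$ has strictly lattice-free copies of every sufficiently small volume whose section at $x_n=0$ is $C'\times\{0\}$. In particular, $\tau^*(K)\ge\tau^*(C)$.*

*Proof* (i) Let $Q'$ be a copy attaining $\tau^*(Q)$, and let $Q''$ be a strictly lattice-free copy containing $Q'$ in its interior. Copies of $K_j$ that converge to $Q''$ are eventually strictly lattice-free and contain $Q'$.

(ii) Extend the affine map from $C$ onto $C'\times\{0\}$ to an affine bijection of $\mathbb{R}^n$, and multiply the last coordinate by a small positive number. Once the image of $K$ lies in $\{|x_n|<1\}$, it is strictly lattice-free. The last claim holds because a split set meets $\{x_n=0\}$ in a split set or not at all. □

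## 3 Covering lattice-free ellipsoids with split sets

In this section we prove that $\tau^*(B^n)=\Theta(n^2)$. After a linear transformation we can work with an arbitrary lattice $L$ in place of $\mathbb{Z}^n$. Split sets are then the sets $S(a,b)$ with $b\in\mathbb{Z}$ and $a$ in the dual lattice
$$L^*=\{a\in\operatorname{span}(L): a^Tz\in\mathbb{Z}\text{ for all }z\in L\}.$$

The split sets defined by any generating set of $L^*$ cover $\mathbb{R}^n\setminus L$, but arbitrarily many of them can meet a lattice-free ball. We will choose generators for which only $O(n)$ split sets per generator are needed.

### 3.1 Filtrations and short generators

The *covering radius* $\mu(L)$ is the largest distance from a point of $\operatorname{span}(L)$ to $L$. A *filtration* of $L$ is a chain $\{0\}=V_0\subset V_1\subset\dots\subset V_r=\operatorname{span}(L)$ of distinct subspaces spanned by lattice vectors. Put $L_i=L\cap V_i$, and let $P_i$ be the orthogonal projection onto $V_i\cap V_{i-1}^\perp$. The lattices $M_i=P_iL_i$ are the *factors* of the filtration. It is standard that
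$$\det L=\prod_i\det M_i,\qquad \mu(L)^2\le\sum_i\mu(M_i)^2,\qquad \mu(L^*)^2\le\sum_i\mu(M_i^*)^2. \tag{1}$$
The first inequality follows by rounding one factor at a time. The second is the first applied to $L^*$, for which the subspaces $V_i^\perp$ form a filtration with factors $M_i^*$.

A lattice is *stable* if it has determinant one and all its sublattices have determinant at least one. We use two known results.

**Theorem 3.1**

(i) ([11], see also [21, Sect. 2.2]) *The dual of a stable lattice is stable. Every lattice has a filtration with factors $\rho_1N_1,\dots,\rho_rN_r$, where the $N_i$ are stable and $0<\rho_1<\dots<\rho_r$.*

(ii) ([20, Sect. 6] and [14]) *There is an absolute constant $c_0$ such that $\mu(N)\le c_0\sqrt d$ for every stable lattice $N$ of rank $d$.*

In [20], part (ii) is proved with $c_0$ proportional to the largest isotropic constant in dimension at most $d$. That quantity is bounded by [14]. We next merge factors of similar scale; for related uses of this filtration see [6,21].

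**Lemma 3.2** *Let $c_1=2c_0$. Every lattice has a filtration with factors $M_1,\dots,M_r$ of ranks $d_1,\dots,d_r$, and positive numbers $s_i$ with $s_{i+1}\ge2s_i$, such that*
$$\mu(M_i)\le c_1\sqrt{d_i}\,s_i,\qquad \mu(M_i^*)\le c_1\sqrt{d_i}/s_i,\qquad \det M_i^*\ge s_i^{-d_i}.$$

*Proof* Start from the filtration in Theorem 3.1(i). For each integer power $s$ of two, merge the consecutive factors with $s/2<\rho_j\le s$, if there are any. Then apply (1) and Theorem 3.1(ii) to each merged factor. □

We need a number of short generators of $M_i^*$ that is linear in $d_i$. We obtain them as the "carries" that occur when two random points of a fundamental domain are added. The connection between carries and sumset inequalities is discussed, for discrete groups, in [10].

**Lemma 3.3** *Let $M$ be a lattice of rank $d$, and let $\Delta\ge4$ satisfy $(3\mu(M))^d\le\Delta\det M$. Then $M$ is generated by $O(d+\log\log\Delta)$ vectors of length at most $3\mu(M)$.*

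*Proof* We may assume that $M\subset\mathbb{R}^d$ and $\det M=1$. Let $F$ be a half-open Voronoi cell of $M$. It is a fundamental domain contained in $\mu(M)B^d$. Choose $x,y\in F$ independently and uniformly, and let $a$ be the unique vector of $M$ with $x+y-a\in F$. Then $\|a\|\le3\mu(M)$. We claim that
$$\Pr(a\notin M')\ge 1/24\quad\text{for every proper sublattice }M'\subset M. \tag{2}$$

By enlarging $M'$ we may assume that it has finite index. The torus $\mathbb{T}=\mathbb{R}^d/M'$ has measure $|\mathbb{T}|\ge2$, and the image $A$ of $F$ in $\mathbb{T}$ has measure one. The function $\varphi(x)=|A\cap(A-x)|$ is continuous and has integral one over $\mathbb{T}$. The function $1-\varphi(x)=\frac12|A\,\triangle\,(A-x)|$ is subadditive. Since $a\in M'$ exactly when $x+y\in F+M'$, we have $\Pr(a\notin M')=\int_A(1-\varphi)$.

Suppose this integral is less than $1/24$. By Markov's inequality, the compact set $Y=\{\varphi\ge7/8\}$ has $|Y|>2/3$. By subadditivity, $\varphi\ge3/4$ on $Y+Y$, and so $|Y+Y|\le4/3$. This contradicts Kneser's inequality [15], which states that $|Y+Y|\ge\min\{2|Y|,|\mathbb{T}|\}$ in a compact connected abelian group. Hence (2) holds.

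By (2), there are $d$ linearly independent vectors in $M$ of length at most $3\mu(M)$. By Hadamard's inequality, they generate a sublattice $M_0$ of index at most $\Delta$. At most $\log_2\Delta$ primes divide this index.

Fix such a prime $p$, and draw $k$ independent samples of $a$. As long as the samples drawn so far do not span the $\mathbb{F}_p$-vector space $M/pM$, the next one increases the dimension of their span with probability at least $1/24$. Let $\xi$ be binomial with parameters $k$ and $1/24$. The probability that the $k$ samples fail to span $M/pM$ is at most
$$\Pr(\xi<d)\le2^d\,\mathbb{E}\,2^{-\xi}=2^d(47/48)^k.$$
For some $k=O(d+\log\log\Delta)$, there is therefore a choice of samples that spans $M/pM$ for all these primes at once. Together with $M_0$, it generates a sublattice whose index divides that of $M_0$ but is divisible by none of its prime factors. This sublattice is $M$. □

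### 3.2 A quadratic upper bound

**Theorem 3.4** *There is an absolute constant $c_2$ such that, for every full-rank lattice $L\subset\mathbb{R}^n$, there is a set $\mathcal{A}\subset L^*$ of at most $c_2n$ vectors with the following property. If $E$ is an open ball with center $c$ that is disjoint from $L$, then for each $x\in E$ some $a\in\mathcal{A}$ satisfies*
$$a^Tx\notin\mathbb{Z}\qquad\text{and}\qquad|a^T(x-c)|\le c_2n.$$
*Consequently, the interior of every lattice-free ellipsoid in $\mathbb{R}^n$ is covered by $O(n^2)$ split sets.*

*Proof* Take the filtration of Lemma 3.2. Apply Lemma 3.3 to $M_j^*$ with $\Delta=\max\{4,(3c_1\sqrt{d_j})^{d_j}\}$. It gives $O(d_j)$ generators of $M_j^*$, each of length at most $3\mu(M_j^*)$.

We extend each such generator $b$ to a vector of $L^*$. The vector $b\in V_j$ is integral on $L_j$. Suppose it has been extended to a vector $a\in V_{i-1}$ that is integral on $L_{i-1}$, where $i>j$. As $L_{i-1}$ is a direct summand of $L_i$, there is a vector $u\in V_i\cap V_{i-1}^\perp$ such that $a+u$ is integral on $L_i$. This remains true if we add a vector of $M_i^*$ to $u$, so we may take $\|u\|\le\mu(M_i^*)$. Continuing up to $i=r$, we obtain $a\in L^*$ with
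$$P_ia=0\ \ (i<j),\qquad P_ja=b,\qquad \|P_ia\|\le3\mu(M_i^*)\ \ (i\ge j). \tag{3}$$
Let $\mathcal{A}$ consist of these vectors for all $j$ and $b$. Its size is $O(\sum_j d_j)=O(n)$.

Now let $x\in E$, and let $j$ be the least index with $x\in L+V_j$. Then $j\ge1$, because $x\notin L$. Write $x=z+v$ with $z\in L$ and $v\in V_j$. By the minimality of $j$, we have $P_jv\notin M_j$. Hence $b^Tv\notin\mathbb{Z}$ for one of the generators $b$ of $M_j^*$. Its extension $a$ satisfies $a^Tx=a^Tz+b^Tv\notin\mathbb{Z}$.

It remains to bound $a^T(x-c)$. For $i\ge j$, the affine space $x+V_i$ contains $z+L_i$. Let $c'$ be the orthogonal projection of $c$ onto this space, and choose $z'\in z+L_i$ with $\|z'-c'\|\le\mu(L_i)$. Since $x\in E$ and $z'\notin E$, we have $\|x-c'\|<\|z'-c'\|$. Therefore, by (1),
$$\|P_i(x-c)\|=\|P_i(x-c')\|\le\mu(L_i)\le\sum_{k\le i}\mu(M_k)\qquad(i\ge j). \tag{4}$$
Combining (3), (4) and Lemma 3.2 gives
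$$|a^T(x-c)|\le3c_1^2\sum_{1\le k\le i\le r}\sqrt{d_id_k}\,\frac{s_k}{s_i}\le3c_1^2\sum_{h\ge0}2^{-h}\sum_{i>h}\sqrt{d_id_{i-h}}\le6c_1^2n,$$
where the last step is the Cauchy–Schwarz inequality.

Finally, $x$ lies in $S(a,\lfloor a^Tx\rfloor)$, and for each $a\in\mathcal{A}$ only $O(n)$ values of $\lfloor a^Tx\rfloor$ arise in this way. □

### 3.3 A quadratic lower bound

We now construct an ellipsoid with linearly many scales, each of which needs linearly many split sets of its own. We use the theorem of Alon and Füredi [1]: if hyperplanes avoid the origin and cover all other points of $\{0,1\}^p$, then there are at least $p$ of them. The next lemma adapts an argument of Linial and Radhakrishnan [18] from the cube to other product sets.

**Lemma 3.5** *Let $Z$ be a finite set with affine hull $\mathbb{R}^d$. Suppose that $Z^k$ is covered by $t$ hyperplanes of the form $\{(u^1,\dots,u^k):\sum_i\alpha_i^Tu^i=\gamma\}$, and that in each of them at least $s$ of the vectors $\alpha_i$ are nonzero. Then $t>s/2$.*

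*Proof* We may assume that the cover is minimal. Take one of its hyperplanes $H$, with coefficients $\alpha_i$, and a point $u\in Z^k$ that lies on no other hyperplane of the cover. Whenever $\alpha_i\ne0$, choose $\bar u^i\in Z$ with $\alpha_i^T(\bar u^i-u^i)\ne0$. These numbers have the same sign for some set of $p\ge s/2$ indices.

Replacing $u^i$ by $\bar u^i$ on arbitrary subsets of these indices gives an affine image of $\{0,1\}^p$ in $Z^k$ that meets $H$ only in $u$. The other hyperplanes cover all its remaining points and avoid $u$. Hence $t-1\ge p$. □

**Theorem 3.6** *For every $n$ we have $\tau^*(B^n)\ge\frac34\lfloor n/37\rfloor^2$.*

*Proof* By Lemma 2.3(ii), we may assume that $n=37m$ with $m\ge1$. Put $k=6m$, and write points of $\mathbb{R}^n$ as $(u,y)$, where $u=(u^1,\dots,u^k)\in(\mathbb{R}^6)^k$ and $y\in\mathbb{R}^m$.

Choose $v_1,\dots,v_k\in\{0,1\}^m$ such that, for every $\beta\in\mathbb{Z}^m$ with an odd component, at least $k/4$ of the numbers $\beta^Tv_i$ are odd. A random choice has this property with positive probability. Indeed, by Hoeffding's inequality, each of the $2^m-1$ nonzero classes of $\beta$ modulo 2 fails with probability at most $e^{-k/8}<2^{-m}$.

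Let $D_6$ be the lattice of vectors in $\mathbb{Z}^6$ with even coordinate sum, and let $h=(\frac12,\dots,\frac12)\in\mathbb{R}^6$. Let $h_i\in\mathbb{R}^n$ be the point with $u^i=h$, all other $u^j$ zero, and $y=v_i/2$. Put $L_0=D_6^k\times\mathbb{Z}^m$, and let $L$ be the lattice generated by $L_0$ and $h_1,\dots,h_k$. Since $2h_i\in L_0$, each block $u^i$ of a point of $L$ lies in $D_6$ or in $D_6+h$. For a point of $L\setminus L_0$, the second case occurs at least once.

With $\varepsilon=1/(10m^4)$, define the strictly convex quadratic function
$$g(u,y)=\sum_{i=1}^k\big(\|u^i-e_1\|^2-1\big)+\sum_{j=1}^m\varepsilon^jy_j(y_j-1).$$
The term $\|u^i-e_1\|^2-1$ is nonnegative on $D_6$ and is at least $1/2$ on $D_6+h$. Therefore $g\ge0$ on $L_0$, and $g\ge\frac12-\frac14\sum_j\varepsilon^j>0$ on $L\setminus L_0$. Thus the ellipsoid $E=\{g\le-\varepsilon^m/20\}$ contains no point of $L$.

Let $Z=\{e_1\pm e_i: 1\le i\le6\}$. This set lies in $D_6$, has affine hull $\mathbb{R}^6$, and consists of points at distance one from $e_1$. For $j=1,\dots,m$, let $X_j$ be the set of points with
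$$u\in Z^k,\qquad y_1=\dots=y_{j-1}=0,\qquad y_j=\tfrac12,\qquad y_{j+1},\dots,y_m\in\{0,1,\dots,m^2\}.$$
On $X_j$ we have $g\le-\varepsilon^j/4+2m^4\varepsilon^{j+1}=-\varepsilon^j/20$. Hence $X_j\subset E$.

Consider a cover of $E$ by split sets. We may assume that it has at most $m^2$ members. Write the defining vector of a member as $a=(\alpha_1,\dots,\alpha_k,\beta)\in L^*$. Then $\alpha_i\in D_6^*$ and $\beta\in\mathbb{Z}^m$. As $a^Th_i=\alpha_i^Th+\beta^Tv_i/2$ is an integer, $\alpha_i\ne0$ whenever $\beta^Tv_i$ is odd. Consequently,
$$\text{if }\beta\text{ has an odd component, then at least }k/4\text{ of the }\alpha_i\text{ are nonzero.} \tag{5}$$
Define the *level* of the split set as the largest $j$ with $\beta_j\ne0$, or as zero if $\beta=0$.

Fix $j\ge1$ and $u\in Z^k$. Membership in a split set of level $i\ge1$ depends only on $u,y_1,\dots,y_i$. Once $u,y_1,\dots,y_{i-1}$ are fixed, it holds for at most one integer value of $y_i$. We can therefore choose $y_{j+1},\dots,y_m$ one after another so that the resulting point of $X_j$ lies in no member of level greater than $j$.

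This point must then lie in a member $S(a,b)$ of level at most $j$. At this point $a$ takes the value $\sum_i\alpha_i^Tu^i+\beta_j/2$, and the sum over $i$ is an integer. Hence $\beta_j$ is odd, the level is exactly $j$, and
$$\sum_i\alpha_i^Tu^i=b+(1-\beta_j)/2.$$
As $u$ was arbitrary, the members of level $j$ with $\beta_j$ odd define hyperplanes that cover $Z^k$. By (5) and Lemma 3.5, there are more than $k/8=3m/4$ of them. Summing over the $m$ levels completes the proof. □

The last two theorems have the following consequence for quadratic problems.

**Corollary 3.7** *Let $g$ be a strictly convex quadratic function on $\mathbb{R}^n\times\mathbb{R}^l$, and let $R=\{(x,y,s): s\ge g(x,y)\}$. Every linear inequality valid for the points of $R$ with $x\in\mathbb{Z}^n$ is a $t$-branch split cut for $R$ with $t=O(n^2)$. For some $g$ and some valid inequality, $t=\Omega(n^2)$ is necessary.*

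*Proof* A nontrivial valid inequality can be written as $s\ge f(x,y)$ with $f$ affine. The points of $R$ that violate it project onto $\{x:\min_y(g-f)(x,y)<0\}$. This set is empty or a strictly lattice-free open ellipsoid, so Theorem 3.4 and Observation 2.1 apply. For the second claim, slightly enlarge the ellipsoid given by Theorem 3.6 to a strictly lattice-free open ellipsoid $\{g<0\}$, and take the inequality $s\ge0$. □

## 4 Shapes that need exponentially many split sets

The construction in [9] places triangles in parallel lattice planes, transforms them so that they cannot share split sets, and takes the convex hull. We follow the same plan, but with a prescribed shape we cannot choose the pieces separately. Instead we look for two parallel sections of the given body that have very different proportions. We then show that a single affine map puts both sections into prescribed positions relative to the lattice.

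### 4.1 Combining two sections

We first define a certificate for lower bounds that adds up when two sections are combined. Fix the final dimension $n$, put $N=2^n$, and let $\lambda_i=(3N+1)^{i-1}$ for $i=1,\dots,N$. Fix a prime $q>2(3N+1)^N$. Throughout this section, $I$, $I_0$ and $I_1$ denote subsets of $\{1,\dots,N\}$.

**Definition 4.1** A convex body $K\subset\mathbb{R}^d$ with $d\ge2$ *carries* $I$ if it is strictly lattice-free and, for each $i\in I$, there are $z_i,v_i\in\mathbb{Z}^d$ with
$$v_i\equiv\lambda_ie_1\pmod q\qquad\text{and}\qquad\{z_i+\theta v_i:\tfrac13\le\theta\le\tfrac23\}\subset\operatorname{int}(K).$$
A body is *$I$-hard* if one of its copies carries $I$.

**Lemma 4.2** *If $K$ carries $I$, then $\tau(\operatorname{int}(K))\ge|I|$.*

*Proof* Suppose that fewer than $|I|$ split sets cover the segments. The set of $\theta$ with $z_i+\theta v_i\in S(a,b)$ is empty if $a^Tv_i=0$, and is an interval of length $1/|a^Tv_i|$ otherwise. So for each $i\in I$, some member of the cover satisfies $0<|a^Tv_i|\le3N$. One member must do so for two indices $i<j$. For this member,
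$$(3N+1)^{j-i}\,a^Tv_i\equiv a^Tv_j\pmod q.$$
Both sides have absolute value less than $q/2$, so they are equal. This is impossible, since the left side has absolute value greater than $3N$. □

Let $\Gamma_d$ be the group of matrices in $\mathrm{SL}_d(\mathbb{Z})$ that are congruent to the identity modulo $q$. The property of carrying $I$ is preserved by $\Gamma_d$, by the reflection $x_d\mapsto-x_d$, and by sufficiently small perturbations of the body.

**Lemma 4.3**

(i) *If $K_j$ converges in shape to an $I$-hard body, then $K_j$ is $I$-hard for all large $j$.*

(ii) *If a section of $K$ is $I$-hard, then $K$ has copies of every sufficiently small volume that carry $I$.*

(iii) *If $|I|=1$, then every convex body in $\mathbb{R}^2$ has copies of every sufficiently small area that carry $I$.*

*Proof* Part (i) follows from stability under perturbation, and part (ii) follows from Lemma 2.3(ii). For (iii), let $I=\{i\}$. The vector $v=(\lambda_i,q)$ is primitive, so it belongs to a basis of $\mathbb{Z}^2$. Apply Lemma 2.3(ii) in this basis, mapping a section of the body onto the segment $[v/4,3v/4]$. □

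The group $\Gamma_d$ has finite index in $\mathrm{SL}_d(\mathbb{Z})$. By the Howe–Moore theorem, the action of $\mathrm{SL}_d(\mathbb{R})$ on the finite-volume space $\Gamma_d\backslash\mathrm{SL}_d(\mathbb{R})$ is therefore mixing. We need only the following consequence.

**Theorem 4.4** ([12]) *Let $d\ge2$, let $U\subset\mathrm{SL}_d(\mathbb{R})$ be nonempty and open, and let $g_j\in\mathrm{SL}_d(\mathbb{R})$ be a sequence that leaves every compact set. Then $\Gamma_dUg_j\cap U\ne\emptyset$ for all large $j$.*

**Lemma 4.5** *Let $Q_0,Q_1\subset\mathbb{R}^d$ carry $I_0$ and $I_1$, respectively. For $j=1,2,\dots$, let $C_{j,0}$ and $C_{j,1}$ be parallel sections of a convex body $K_j\subset\mathbb{R}^{d+1}$. Assume that*

(a) *the distance between their hyperplanes is at least half the width of $K_j$ along the unit normal;*

(b) *$C_{j,i}$ converges in shape to $Q_i$ for $i=0,1$;*

(c) *$\operatorname{vol}(C_{j,0})/\operatorname{vol}(C_{j,1})=\operatorname{vol}(Q_0)/\operatorname{vol}(Q_1)$;*

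(d) *$w(C_{j,0},u_j)/w(C_{j,1},u_j)\to\infty$ for some nonzero vectors $u_j$ parallel to the sections.*

*Then some $K_j$ is $(I_0\cup I_1)$-hard.*

*Proof* Choose coordinates for each $j$ in which the sections are $C_{j,0}\times\{0\}$ and $C_{j,1}\times\{1\}$, with $C_{j,i}\subset\mathbb{R}^d$. Both hyperplanes meet the interior of $K_j$, so (a) gives $K_j\subset\mathbb{R}^d\times(-1,2)$.

By (b), there are copies $Q_{j,i}=T_{j,i}C_{j,i}+b_{j,i}$ converging to $Q_i$, with $T_{j,i}$ linear. After passing to a subsequence and reflecting $Q_i$ if necessary, we may assume that $\det T_{j,i}>0$. After rescaling by factors tending to one, we may also assume that $\operatorname{vol}(Q_{j,i})=\operatorname{vol}(Q_i)$. Then (c) gives
$$g_j=T_{j,1}T_{j,0}^{-1}\in\mathrm{SL}_d(\mathbb{R}).$$
The map $T_{j,0}$ takes the two sections to translates of $Q_{j,0}$ and $g_j^{-1}Q_{j,1}$. If a subsequence of $g_j$ stayed in a compact set, the widths of these two bodies would have bounded ratio, uniformly over all directions. This contradicts (d), so $g_j$ leaves every compact set.

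Choose an open neighborhood $U$ of the identity in $\mathrm{SL}_d(\mathbb{R})$ such that $hQ_{j,i}$ carries $I_i$ for all $h\in U$, both $i$, and all large $j$. By Theorem 4.4, for a large $j$ there are $h_0,h_1\in U$ and $\gamma\in\Gamma_d$ with $\gamma h_1g_j=h_0$. Put
$$T=h_0T_{j,0}=\gamma h_1T_{j,1}.$$
Then $TC_{j,0}$ is a translate of $h_0Q_{j,0}$, and $TC_{j,1}$ is a translate of $\gamma h_1Q_{j,1}$. So there are vectors $b_0,b_1$ such that $TC_{j,i}+b_i$ carries $I_i$.

Apply the affine bijection
$$(x,s)\mapsto\big(Tx+(1-s)b_0+sb_1,\ s\big)$$
to $K_j$. The image lies in $\mathbb{R}^d\times(-1,2)$, and its sections at heights $0$ and $1$ carry $I_0$ and $I_1$. Therefore it carries $I_0\cup I_1$. □

### 4.2 Polytopes

Let $P\subset\mathbb{R}^{d+1}$ be a polytope, where $d\ge2$, and let $\ell$ be a linear function with a unique minimizer $p$ on $P$. For small $\delta>0$, the section $P\cap\{\ell=\ell(p)+\delta\}$ equals $p+\delta R(\ell)$, where
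$$R(\ell)=\operatorname{conv}\{r/\ell(r): [p,p+r]\text{ is an edge of }P\}.$$
On the open set of functions with unique minimizer $p$, the set $R(\ell)$ depends continuously on $\ell$. A *pyramid* is a polytope that is the convex hull of one of its facets and one further point.

**Lemma 4.6** *Suppose that the minimizers of $\ell$ on $P$ form an edge $[p,p']$. Let $\ell_j\to\ell$ with $\ell_j(p')>\ell_j(p)$. Then $R(\ell_j)$ is defined for large $j$ and converges in shape to a pyramid. Moreover, $\operatorname{diam}(R(\ell_j))^d/\operatorname{vol}(R(\ell_j))\to\infty$.*

*Proof* For large $j$, the unique minimizer of $\ell_j$ is $p$. Put $r_0=p'-p$ and $\eta_j=\ell_j(r_0)$, so that $\eta_j\to0$. For every other edge vector $r$ at $p$, the point $r/\ell_j(r)$ converges to $r/\ell(r)$.

Project $R(\ell_j)$ orthogonally onto $\ker\ell$. This changes lengths by factors tending to one. In $\ker\ell$, multiply the coordinate along $r_0$ by $\eta_j$. The resulting sets converge to the convex hull of $r_0$ and a polytope in $\ker\ell\cap r_0^\perp$. That polytope has dimension $d-1$, because the edge vectors at $p$ span $\mathbb{R}^{d+1}$. So the limit is a $d$-dimensional pyramid. It also follows that the diameter and the volume of $R(\ell_j)$ both have order $1/\eta_j$, which proves the last claim. □

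**Theorem 4.7** *Every pyramid $P\subset\mathbb{R}^n$ with $n\ge2$ satisfies $\tau^*(P)\ge2^{n-2}$. Every polytope $P\subset\mathbb{R}^n$ with $n\ge3$ satisfies $\tau^*(P)\ge2^{n-3}$.*

*Proof* We show by induction on $d=2,\dots,n$ that every $d$-dimensional pyramid is $I$-hard whenever $|I|=2^{d-2}$. The case $d=2$ is Lemma 4.3(iii).

Let $P=\operatorname{conv}(F\cup\{o\})\subset\mathbb{R}^{d+1}$ be a pyramid with base $F$ and apex $o$, translated so that $0\in F$. Partition a given set $I$ of size $2^{d-1}$ into sets $I_0,I_1$ of equal size. We extend any linear function $\ell$ on $\operatorname{span}(F)$ to $\mathbb{R}^{d+1}$ by the rule $\ell(o)=\max_F\ell$. This extension depends continuously on $\ell$.

Start with a function whose minimizers on $F$, and hence on $P$, form an edge. Perturb it slightly on $\operatorname{span}(F)$ so that it takes distinct values at the vertices of $F$, and call the extension $\ell$. By Lemma 4.6, the induction hypothesis and Lemma 4.3(i), we can choose the perturbation so that $R(\ell)$ has a copy $Q_1$ that carries $I_1$. We now keep $\ell$ fixed.

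The maximizers of $\ell$ on $P$ form an edge joining $o$ to a vertex of $F$. Apply Lemma 4.6 to $-\ell$. We obtain functions $\ell_j\to\ell$ such that $R(-\ell_j)$ converges in shape to a pyramid. By the induction hypothesis, this pyramid has a copy $Q_0$ that carries $I_0$. At the same time, $R(\ell_j)\to R(\ell)$.

Let $C_{j,0}$ and $C_{j,1}$ be sections of $P$ by level sets of $\ell_j$ close to its maximum and its minimum, respectively. They are homothetic to $R(-\ell_j)$ and $R(\ell_j)$, so condition (b) of Lemma 4.5 holds. The two homothety factors can be any sufficiently small positive numbers, so we can arrange (a) and (c). The ratio $\operatorname{diam}^d/\operatorname{vol}$ tends to infinity for $C_{j,0}$ and stays bounded for $C_{j,1}$. Together with (c), this gives $\operatorname{diam}(C_{j,0})/\operatorname{diam}(C_{j,1})\to\infty$, which implies (d). Hence $P$ is $I$-hard, and the induction is complete.

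Finally, let $P\subset\mathbb{R}^n$ be any polytope, with $n\ge3$. By Lemma 4.6, it has sections converging in shape to an $(n-1)$-dimensional pyramid. By Lemma 4.3, $P$ is $I$-hard for $|I|=2^{n-3}$. Both bounds now follow from Lemma 4.2. □

### 4.3 Bodies with a flat face

A *facet* of a convex body in $\mathbb{R}^d$ is a $(d-1)$-dimensional intersection with a supporting hyperplane. A *cap* is a full-dimensional intersection of the body with a closed half-space. The next lemma lets us pass from facets to caps and back.

**Lemma 4.8**

(i) *Let $F$ be a facet of $K$, and let $C$ be a cap of $F$. Then some sequence of sections of $K$ converges in shape to $C$.*

(ii) *Let $C_j=\{x\in G_j:u^Tx\ge\gamma_j\}$ be caps of convex bodies $G_j\subset\mathbb{R}^d$, where $u\ne0$ and $w(C_j,u)\le\frac12w(G_j,u)$. If $C_j$ converges in shape to $Q$, then $Q$ has a facet.*

*Proof* (i) Choose coordinates $(x,s)$ such that $s\ge0$ on $K$ and $F$ is the part of $K$ where $s=0$. Write $C=\{x\in F:\varphi(x)\ge0\}$ with $\varphi$ affine and nonconstant. For $\eta>0$, put
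$$C_\eta=\{x:(x,\eta\varphi(x))\in K\}.$$
These convex sets are uniformly bounded and lie in $\{\varphi\ge0\}$. As $\eta\to0$, all their limit points therefore lie in $C$. Conversely, if $x$ is in the relative interior of $C$, then $(x,\eta\varphi(x))\in\operatorname{int}(K)$ for small $\eta$. Hence, for small $\eta$, the set $C_\eta$ is a copy of a section of $K$, and $C_\eta\to C$.

(ii) Let $A_j=G_j\cap\{u^Tx=\gamma_j\}$ be the base of the cap. Project centrally from a point that minimizes $u^Tx$ on $G_j$. This maps every slice of $C_j$ parallel to $A_j$ into $A_j$, by a homothety of ratio at least $1/2$. So each slice has $(d-1)$-dimensional volume at most $2^{d-1}$ times that of $A_j$.

It follows that the convex hull of $A_j$ and a highest point of $C_j$ has volume at least $\operatorname{vol}(C_j)/(d2^{d-1})$. This inequality is preserved by affine maps. Pass to copies converging to $Q$, and then to a subsequence along which the images of the bases and of the highest points converge. The limit of the bases is a convex subset of the boundary of $Q$. Its convex hull with one further point has positive volume, so it has dimension $d-1$. □

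**Theorem 4.9** *Let $k\ge1$. If the boundary of a convex body $K\subset\mathbb{R}^n$ contains a convex set of dimension $2k-1$, then $\tau^*(K)\ge2^{k-1}$. In particular, if $n\ge2$ and $K$ has a facet, then $\tau^*(K)\ge2^{\lfloor n/2\rfloor-1}$.*

*Proof* Intersect $K$ with the affine hull of the given convex set and an interior point. This gives a $2k$-dimensional body with a facet. By Lemmas 2.3(ii) and 4.2, it therefore suffices to prove the following claim: *if $|I|=2^{k-1}$, then every convex body in $\mathbb{R}^{2k}$ with a facet has copies of every sufficiently small volume that carry $I$.*

For $k=1$ this is Lemma 4.3(iii). Assume the claim in dimension $d=2k$, and let $K\subset\mathbb{R}^{d+2}$ have a facet $F$. Partition a given set $I$ of size $2^k$ into sets $I_0,I_1$ of equal size. By Lemmas 4.8(i) and 4.3, it is enough to find an $I$-hard cap of $F$.

Choose coordinates $(x,s)\in\mathbb{R}^d\times\mathbb{R}$ on the affine hull of $F$ such that $s$ ranges over $[0,1]$ on $F$ and vanishes at only one point of $F$. Write $F_s\subset\mathbb{R}^d$ for the section at height $s$. Then $\operatorname{vol}(F_s)\to0$ as $s\to0$. We will cut a thick cap from a very small section and a thin cap of the same volume from $F_{3/4}$.

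Let $J$ be the ellipsoid of largest volume in $F_{3/4}$. By John's theorem, there are linearly independent vectors $u_1,\dots,u_d$, each of which is an outer normal of $F_{3/4}$ at a point of $J$. Choose numbers $s_j\in(0,1/4)$ tending to zero such that the same vector $u\in\{u_1,\dots,u_d\}$ maximizes $w(F_{s_j},u_i)$ for all $j$. Then $\operatorname{vol}(F_{s_j})=O(w(F_{s_j},u)^d)$. Here and below, the implied constants do not depend on $j$.

Let $C_{j,0}=\{x\in F_{s_j}:u^Tx\ge\gamma_{j,0}\}$ be the cap whose width along $u$ is half that of $F_{s_j}$, and let $\omega_j$ be its volume. Then $\omega_j\to0$ and
$$w(C_{j,0},u)=\Omega(\omega_j^{1/d}). \tag{6}$$
For large $j$, let $C_{j,1}=\{x\in F_{3/4}:u^Tx\ge\gamma_{j,1}\}$ be the cap of volume $\omega_j$. Its width $\delta_j$ along $u$ tends to zero. It contains the cap of $J$ of the same width, which has volume $\Omega(\delta_j^{(d+1)/2})$. Since $d\ge2$, this gives
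$$w(C_{j,1},u)=O(\omega_j^{2/(d+1)})=o(\omega_j^{1/d}). \tag{7}$$

Let $\gamma_j(s)$ be the affine function with $\gamma_j(s_j)=\gamma_{j,0}$ and $\gamma_j(3/4)=\gamma_{j,1}$. Then
$$K_j=\{(x,s)\in F:u^Tx\ge\gamma_j(s)\}$$
is a cap of $F$ that has $C_{j,0}$ and $C_{j,1}$ as parallel sections. Condition (a) of Lemma 4.5 holds because $3/4-s_j\ge1/2$, and (d) follows from (6) and (7).

Pass to a subsequence along which both sections converge in shape. By Lemma 4.8(ii), both limits have a facet. By the induction hypothesis, the limits have copies $Q_0$ and $Q_1$ of the *same* volume that carry $I_0$ and $I_1$. Since the two sections also have the same volume, conditions (b) and (c) hold. Thus some $K_j$ is $I$-hard, as required. □

We collect three consequences. The second shows that Corollary 3.7 does not extend from a quadratic objective to a quadratic constraint.

**Corollary 4.10** *Let $n\ge3$.*

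(i) *There is a rational simplex in $\mathbb{R}^n$ without integer points that is not covered by fewer than $2^{n-2}$ split sets.*

(ii) *There are an ellipsoid $E\subset\mathbb{R}^n$ and a linear inequality valid for $E\cap\mathbb{Z}^n$ that is not a $t$-branch split cut for $E$ for any $t<2^{\lfloor n/2\rfloor-1}$.*

(iii) *The convex bodies $K\subset\mathbb{R}^n$ with $\tau^*(K)\ge2^{n-3}$ form an open dense set.*

*Proof* For (i), enclose the simplex given by Theorem 4.7 in a slightly larger rational simplex. For (ii), apply Theorem 4.9 to a half-ball and enlarge the resulting copy slightly. We obtain a strictly lattice-free set $E\cap\{c^Tx\le\gamma\}$ whose interior needs at least $2^{\lfloor n/2\rfloor-1}$ split sets. The inequality $c^Tx\ge\gamma$ has the required property by Observation 2.1. In (iii), the set is open by Lemma 2.3(i), and it is dense because it contains all polytopes. □

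## 5 Concluding remarks

The results above might suggest that curvature is what makes ellipsoids easy to cover. Our last result shows that an arbitrarily small smooth perturbation of the ball can already need exponentially many split sets.

**Theorem 5.1** *For every $n\ge3$ there is a quadratic form $p$ on $\mathbb{R}^{n-1}$ such that, for all sufficiently small $\eta>0$, the set*
$$K_\eta=\{(x,y)\in\mathbb{R}^{n-1}\times\mathbb{R}:\|x\|^2+(y-\eta p(x))^2\le1\}$$
*is a convex body with smooth, positively curved boundary and $\tau^*(K_\eta)\ge2^{n-1}/n$.*

*Proof* Let $\Sigma=\{-1,1\}^{n-1}$ and $X\subseteq\Sigma$. Suppose that every quadratic form agrees on $X$ with an affine function. Then the affine functions on $X$ form an algebra that separates points, so every function on $X$ is affine and $|X|\le n$. Hence, if $|X|>n$, the forms that are affine on $X$ make up a proper subspace. Choose a form $p$ with integer coefficients outside these finitely many subspaces.

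For small $\eta$, the polynomial defining $K_\eta$ has a positive definite Hessian on a fixed ball containing $K_\eta$. This gives the claims about convexity and curvature.

For $r$ slightly smaller than $1/\sqrt{n-1}$, consider the translated lattice
$$L=r(2\mathbb{Z}+1)^{n-1}\times\eta r^2(\mathbb{Z}+\tfrac12).$$
A point of $L\cap K_\eta$ must have $x=r\sigma$ for some $\sigma\in\Sigma$. It must then satisfy
$$|y-\eta r^2p(\sigma)|\le\sqrt{1-(n-1)r^2}<\eta r^2/2,$$
which is impossible. So $K_\eta$ contains no point of $L$.

The body $K_\eta$ contains the $2^{n-1}$ points $(r\sigma,\eta r^2p(\sigma))$. Each is the midpoint of two points of $L$ that differ only in $y$. If a split set contains such a midpoint, then the midpoint lies on the central hyperplane of the split set, and the equation of this hyperplane involves $y$. By the choice of $p$, such a hyperplane contains at most $n$ of the midpoints. □

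A convex body with $C^2$ boundary has a point of positive curvature. The small sections parallel to the tangent hyperplane there converge in shape to $B^{n-1}$. By Lemma 2.3 and Theorem 3.6, every such body satisfies $\tau^*(K)=\Omega(n^2)$. We do not know whether this holds for all convex bodies, that is, whether the ball is the easiest shape up to a constant factor. We have also not proved matching upper bounds for the shapes in Sect. 4. It would be interesting to determine the growth of $\tau^*$ for the simplex and the half-ball.

## References

1. Alon, N., Füredi, Z.: Covering the cube by affine hyperplanes. Eur. J. Comb. **14**, 79–83 (1993)
2. Averkov, G., Basu, A., Paat, J.: Approximation of corner polyhedra with families of intersection cuts. SIAM J. Optim. **28**, 904–929 (2018)
3. Balas, E.: Intersection cuts—a new type of cutting planes for integer programming. Oper. Res. **19**, 19–39 (1971)
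4. Banaszczyk, W.: New bounds in some transference theorems in the geometry of numbers. Math. Ann. **296**, 625–635 (1993)
5. Cook, W.J., Kannan, R., Schrijver, A.: Chvátal closures for mixed integer programming problems. Math. Program. **47**, 155–174 (1990)
6. Dadush, D.: On approximating the covering radius and finding dense lattice subspaces. In: Proceedings of the 51st ACM Symposium on Theory of Computing (2019)
7. Dadush, D., Tiwari, S.: On the complexity of branching proofs. In: Proceedings of the 35th Computational Complexity Conference (2020)
8. Dash, S., Dey, S.S., Günlük, O.: Two dimensional lattice-free cuts and asymmetric disjunctions for mixed-integer polyhedra. Math. Program. **135**, 221–254 (2012)
9. Dash, S., Dobbs, N.B., Günlük, O., Nowicki, T.J., Świrszcz, G.M.: Lattice-free sets, multi-branch split disjunctions, and mixed-integer programming. Math. Program. **145**, 483–508 (2014)
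10. Diaconis, P., Shao, X., Soundararajan, K.: Carries, group theory, and additive combinatorics. Am. Math. Mon. **121**, 674–688 (2014)
11. Grayson, D.R.: Reduction theory using semistability. Comment. Math. Helv. **59**, 600–634 (1984)
12. Howe, R.E., Moore, C.C.: Asymptotic properties of unitary representations. J. Funct. Anal. **32**, 72–96 (1979)
13. Hunkenschröder, C., Reuland, G., Schymura, M.: On compact representations of Voronoi cells of lattices. Math. Program. **183**, 337–358 (2020)
14. Klartag, B., Lehec, J.: Affirmative resolution of Bourgain's slicing problem using Guan's bound. Geom. Funct. Anal. **35** (2025)
15. Kneser, M.: Summenmengen in lokalkompakten abelschen Gruppen. Math. Z. **66**, 88–110 (1956)
16. Lagarias, J.C., Lenstra, H.W., Schnorr, C.P.: Korkin–Zolotarev bases and successive minima of a lattice and its reciprocal lattice. Combinatorica **10**, 333–348 (1990)
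17. Li, Y., Richard, J.-P.P.: Cook, Kannan and Schrijver's example revisited. Discret. Optim. **5**, 724–734 (2008)
18. Linial, N., Radhakrishnan, J.: Essential covers of the cube by hyperplanes. J. Comb. Theory Ser. A **109**, 331–338 (2005)
19. Modaresi, S., Kılınç, M.R., Vielma, J.P.: Intersection cuts for nonlinear integer programming: convexification techniques for structured sets. Math. Program. **155**, 575–611 (2016)
20. Regev, O., Stephens-Davidowitz, N.: A reverse Minkowski theorem. Ann. Math. **199**, 1–49 (2024)
21. Reis, V., Rothvoss, T.: The subspace flatness conjecture and faster integer programming. arXiv:2303.14605 (2023)
22. Wang, J., Xue, F.: The flatness and subspace flatness conjectures. arXiv:2612.28987 (2026)
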